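# A Water-Filling Law for Gaussian Mixture Importance Sampling of the Left Tail of Positive Gaussian Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The left tail $P$ of a positive Gaussian quadratic form is commonly simulated by sampling from another Gaussian law. We study the best mixture of $K$ Gaussian laws, for any dimension, any spectrum and any threshold below the mean. Reverse water-filling of the exponentially twisted spectrum at rate $\log K$ defines a number $s_K$. Uniformly as $s_K\to\infty$, every such mixture has relative second moment at least $(1-o(1))\sqrt{\pi/2}\,s_K$. This bound is attained, constant included, for all central forms, and for non-central forms when $K\ge\log(1/P)$. As a consequence, for long truncations of the Cramér–von Mises form, bounded relative error takes $\exp(\Theta(\log^{4/3}(1/P)))$ components, which exceeds every power of $1/P$. In the complex setting, circularly symmetric components attain the law for central forms, but can be exponentially less economical for non-central ones.

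## 1. Introduction

Positive quadratic forms in Gaussian vectors describe the limit laws of goodness-of-fit statistics and the output of diversity receivers over correlated fading channels. Their left tails are often too small for naive Monte Carlo (MC), which needs about $1/P$ runs to estimate a probability $P$.

Ben Issaid, Alouini and Tempone [1] proposed an importance sampling (IS) estimator that shifts and rescales each of the $N$ Gaussian coordinates. It has bounded relative error when $N$ is fixed and the threshold tends to zero. In the central case, their bound on the relative second moment is $(\pi e/2)^N$, and they point out its deterioration with $N$. Ben Rached *et al.* [2] addressed large $N$ for i.i.d. sums, with estimators that approximately match exponential twisting. Twisting itself typically loses a square-root factor, which comes from the Bahadur–Rao prefactor [3].

A standard way to improve a Gaussian proposal is to use a mixture [4, 5]. Lorek *et al.* [6] give a condition for a Gaussian mixture to have finite variance, but do not determine how small that variance can be. Other recent improvements on twisting adapt the proposal to the boundary of the event [7, 8]. The closest lower bounds that we know concern different problems. Ma, Wu and Yang [9] treat the approximation of one-dimensional Gaussian location mixtures by finite ones. Gorodzha, Hoehner and Kur [10] treat the approximation of a ball by polytopes. There, as here, the error comes from the part of a quadratic function that no affine correction removes.

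In this work, we find the optimal tradeoff between the variance and the number $K$ of Gaussian components. Let $\lambda_i$ be the eigenvalues of the form, let $\theta$ be the twisting parameter, and put $a_i=2\theta\lambda_i/(1+2\theta\lambda_i)$. The least relative second moment is

$$
R_K=(1+o(1))\,\frac{\sqrt\pi}{2}\Big(\sum_i\min(a_i,w)^2\Big)^{1/2},
\qquad\text{where}\quad \frac12\sum_i\log_+\frac{a_i}{w}=\log K. \tag{1}
$$

The $o(1)$ tends to zero, uniformly over forms and thresholds below the mean, as the first sum tends to infinity. The lower bound needs no other assumption. The upper bound holds for central forms, and for non-central forms under a condition implied by $K\ge\log(1/P)$. For central forms, we also obtain $R_K$ up to absolute constants without taking any limit.

The allocation in (1) is Kolmogorov's reverse water-filling [11]. Our proofs borrow the dual bound of rate-distortion theory [12], Wyner's random covering [13], and Hesterberg's defensive mixtures [14].

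Section 2 sets up the problem, and Section 3 collects facts on IS and twisting. Section 4 proves the lower bound. Section 5 constructs matching mixtures and treats the complex case. Section 6 gives three examples.

## 2. Problem Setting

After diagonalization, the probability of interest is

$$
P=\mathbb P\Big(S_N=\sum_{i=1}^N\lambda_i(Z_i+\alpha_i)^2\le\gamma_0\Big),
$$

where the $Z_i$ are independent standard Gaussians, $\lambda_i>0$, and $0<\gamma_0<\mathbb E S_N$. The form is *central* if $\alpha=0$.

Reweight the law of $Z$ by $e^{-\theta S_N}$, with $\theta>0$ chosen so that the new mean of $S_N$ is $\gamma_0$. Put

$$
a_i=\frac{2\theta\lambda_i}{1+2\theta\lambda_i}\in(0,1),\qquad b_i=a_i\alpha_i\sqrt{1-a_i},\qquad A=\operatorname{diag}(a_i).
$$

We work in the coordinates $x$ defined by $Z_i=-a_i\alpha_i+\sqrt{1-a_i}\,x_i$. In them, the twisted law is the standard Gaussian law $\Phi$ on $\mathbb R^N$. The event is $\{T\ge0\}$, where

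$$
T=\theta(\gamma_0-S_N)=-\tfrac12(x^{\mathsf T}Ax-\operatorname{tr}A)-\langle b,x\rangle .
$$

Under $\Phi$, the variable $T$ is centered with variance $L^2=|a|^2/2+|b|^2$, where $|\cdot|$ is the Euclidean norm. Undoing the twist gives

$$
P=e^{-\mathcal I}\omega,\qquad \omega=\mathbb E_\Phi[e^{-T};T\ge0],\qquad
\mathcal I=\tfrac12\sum_i\big(-\log(1-a_i)-a_i+a_i^2\alpha_i^2\big). \tag{2}
$$

In particular, $|b|^2\le2\log(1/P)$.

For a level $0<w\le1$, let $d_i=\min(a_i,w)$ and define

$$
r=\frac12\sum_i\log\frac{a_i}{d_i},\qquad s^2=\frac12\sum_i d_i^2,\qquad n=\frac{2s^2}{w^2},\qquad \Sigma_0=\operatorname{diag}(d_i/a_i).
$$

The number $n$ acts as an effective dimension. Let $k$ be the number of indices with $a_i>w$. When $s\ge1$,

$$
k\le n,\qquad 2s^2\le|a|^2\le n,\qquad w^{-2}\le n. \tag{3}
$$

Differentiating in $w$ gives

$$
\mathrm d(s^2)=-2w^2\,\mathrm dr. \tag{4}
$$

For each integer $K\ge1$, exactly one level $w_K\le\max_i a_i$ has $r=\log K$. We write $s_K$ for the value of $s$ at that level.

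All limits are taken along arbitrary sequences of problems $(N,\lambda,\alpha,\gamma_0,K)$. A statement proved whenever $s_K\to\infty$ is therefore uniform in all the other parameters. The letters $c$ and $C$ denote positive absolute constants. The $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\varphi=\varphi_1$.

## 3. Review of IS and Exponential Twisting

Densities on $\mathbb R^N$ are taken with respect to $\Phi$. The law $\Pi$ of $x$ conditioned on the event has density $q=\omega^{-1}e^{-T}\mathbf 1_{T\ge0}$. For a proposal $g$, the second moment of one IS run divided by $P^2$ is

$$
R(g)=\int\frac{q^2}{g}\,d\Phi=\mathbb E_\Pi[q/g].
$$

The number of runs needed for a given relative error is proportional to $R(g)-1$. Let $R_K$ be the infimum of $R(g)$ over mixtures of at most $K$ nondegenerate Gaussian laws. The weights, means and covariance matrices are unrestricted and may depend on the whole problem.

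**Lemma 1.** *Let $U=\mathrm{const}+\sum_j(\mu_j\xi_j^2/2+h_j\xi_j)$, with independent standard Gaussians $\xi_j$, and let $\sigma^2=\operatorname{Var}U$.*

*(a) If $M>0$ and $\nu=\sum_j\min(\mu_j^2/M^2,1)\to\infty$, then the density of $U$ is at most $(1+o(1))/(M\sqrt{\pi\nu})$.*

*(b) Suppose that $|\mu_j|\le4$ and $\sigma\to\infty$. Suppose also that either $\sum_j\mu_j^2\to\infty$ or $U$ has an independent standard Gaussian summand. Then the density of $U-\mathbb EU$ is $\varphi_\sigma+o(1/\sigma)$, uniformly on $\mathbb R$.*

*Proof.* The characteristic function $\psi$ of $U$ satisfies

$$
|\psi(t)|=\prod_j(1+t^2\mu_j^2)^{-1/4}\exp\Big(-\frac{t^2h_j^2}{2(1+t^2\mu_j^2)}\Big)\le(1+t^2M^2)^{-\nu/4},
$$

by Bernoulli's inequality. Fourier inversion gives (a).

In (b), every cumulant of fixed order at least three is $O(\sigma^2)$, so $(U-\mathbb EU)/\sigma$ is asymptotically standard Gaussian. For $|t|\le1$, we have $|\psi(t)|\le e^{-c\sigma^2t^2}$. Since $|\psi|$ decreases in $|t|$, we have $|\psi(t)|\le e^{-c\sigma^2/2}|\psi(t)|^{1/2}$ for $|t|\ge1$. Under either hypothesis, $\int|\psi|^{1/2}$ is eventually bounded. Fourier inversion and dominated convergence give (b). ∎

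For the rest of this section, assume that $|a|\to\infty$. By (3), this holds whenever $s_K\to\infty$. Lemma 1(b) gives

$$
\omega=\frac{1+o(1)}{\sqrt{2\pi}\,L},\qquad \mathbb E_\Pi e^{-T}\to\frac12,\qquad \Pi(T>t)\le Ce^{-t}. \tag{5}
$$

Exponential twisting, which is the proposal $g=1$, therefore has

$$
R(1)=(1+o(1))\sqrt{\pi/2}\,L. \tag{6}
$$

The next lemma shows that conditioning on the event does not enlarge the fluctuations of a quadratic form.

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector and let $x=O\xi$, where $OO^{\mathsf T}=I$. Extend $\Pi$ to $\xi$ by reweighting its law by $q(O\xi)$. For a symmetric matrix $B$ with Frobenius norm $\|B\|_F$, the variable $U=\frac12(\xi^{\mathsf T}B\xi-\operatorname{tr}B)$ satisfies*

$$
\Pi(|U|>t\|B\|_F)\le Ce^{-t/2}\qquad(t\ge0).
$$

*Proof.* Assume $B\ne0$, and let $\kappa=\pm1/(2\|B\|_F)$. Then $\mathbb Ee^{\kappa U}\le C$. After reweighting by $e^{\kappa U}$, the vector $x$ is a centered Gaussian with covariance between $\frac23I$ and $2I$. Under this law, $T$ has variance at least $\frac49L^2$ and satisfies the hypotheses of Lemma 1(b). Its density is thus at most $C/L$, so the mean of $q$ is at most $C$ by (5). Hence $\mathbb E_\Pi e^{\kappa U}\le C$, and Markov's inequality applies. ∎

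We will also need a defensive proposal whose performance does not depend on $b$.

**Lemma 3.** *There is a mixture $g_{\rm d}$ of at most $C\log(2+|b|)$ Gaussians with $\mathbb E_\Pi[(q/g_{\rm d})^2]\le C|a|^4$. If $|b|\le|a|$, one can take $g_{\rm d}=1$.*

*Proof.* If $|b|\le|a|$, then $q\le CL\le C|a|$. Otherwise $L\le2|b|$. In that case put $z=\langle b,x\rangle$. For $0\le j\le\lceil\log_2|b|\rceil$, give weight $2^{-j-2}$ to the Gaussian density

$$
(1+4^{-j}|b|^2)^{1/2}\exp(-4^{-j}z^2/2).
$$

Give the remaining weight, which is at least $1/2$, to the density $1$.

Then $g_{\rm d}\ge c|b|/(1+|z|)^2$. For $|z|\le|b|$, this follows by using the least $j\ge0$ with $2^j\ge|z|$. For $|z|>|b|$, it follows from $g_{\rm d}\ge1/2$.

Now $z=-T-U$, where $U=\frac12(x^{\mathsf T}Ax-\operatorname{tr}A)$. On $\{T\ge0\}$ we obtain

$$
q/g_{\rm d}\le Ce^{-T}(1+T+|U|)^2\le C(1+|U|)^2 .
$$

Lemma 2 completes the proof. ∎

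## 4. A Lower Bound for All Gaussian Mixtures

**Proposition 1.** *If $s_K\to\infty$, then $R_K\ge(1-o(1))\sqrt{\pi/2}\,s_K$.*

We divide the components into two classes. Narrow ones live on sets so small that $K$ of them miss most of $\Pi$. Every other component spreads $T$ over a range of order at least $s_K$, whereas $T$ is of order one under $\Pi$.

*Proof.* Work at the level $w=w_K$, so that $K=e^r$ and $n\to\infty$. Put

$$
\eta=n^{-1/8},\qquad M=w/\eta,\qquad W=\operatorname{diag}(d_i^2/w^2),\qquad D=I-(1-\eta)W.
$$

Then $\operatorname{tr}W=n$ and $D\succeq\eta I\succeq\eta A$. For $\Sigma\succ0$, define

$$
F(\Sigma)=\tfrac12\big[\operatorname{tr}(D\Sigma)-\log\det\Sigma-N+(1-\eta)n\big].
$$

*Step 1: a matrix inequality.* We show that if $F(\Sigma)\le r+3\eta n$, then the eigenvalues $\mu_j$ of $A\Sigma$ satisfy

$$
\sum_j\min(\mu_j,M)^2\ge(2-o(1))s^2, \tag{7}
$$

with an $o(1)$ depending only on $n$. The function

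$$
\Sigma\mapsto\tfrac12\big[\operatorname{tr}((I-W)\Sigma)-\log\det\Sigma-N+n\big]+\frac{\operatorname{tr}((A\Sigma)^2)}{4w^2}
$$

is convex. Its gradient $\frac12(I-W-\Sigma^{-1}+w^{-2}A\Sigma A)$ vanishes at $\Sigma_0$, where its value is $r+n/4$. Since $D\succeq I-W$, every $\Sigma\succ0$ satisfies

$$
F(\Sigma)+\frac{\operatorname{tr}((A\Sigma)^2)}{4w^2}\ge r+\frac n4-\frac{\eta n}2. \tag{8}
$$

If at least $\eta^2n$ of the $\mu_j$ exceed $M$, then (7) holds, because $\eta^2nM^2=2s^2$. Otherwise, define $\Sigma'\preceq\Sigma$ by replacing each eigenvalue $\mu_j$ of $A^{1/2}\Sigma A^{1/2}$ with $\min(\mu_j,M)$. Using $D\succeq\eta A$ and $\log(\eta\mu)\le\eta\mu-1\le\eta(\mu-M)$, we get

$$
2F(\Sigma')-2F(\Sigma)\le\sum_{\mu_j>M}\Big[\log\frac{\mu_j}M-\eta(\mu_j-M)\Big]\le\eta^2n\log\frac1w .
$$

This is $o(n)$ by (3). Applying (8) to $\Sigma'$ gives (7).

*Step 2: narrow components.* For a Gaussian law $G$ with covariance $\Sigma$ and density $g_G$, put

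$$
\widetilde\Sigma=\big((1-\eta)\Sigma^{-1}+\eta D\big)^{-1}.
$$

Call $G$ *narrow* if $F(\widetilde\Sigma)>r+3\eta n$. Since $\Sigma\succeq(1-\eta)\widetilde\Sigma$, the covariance of a law that is not narrow satisfies (7).

Let $v(x)=\exp\big(\frac{1-\eta}2(x^{\mathsf T}Wx-n)\big)$, and let $\beta_j$ be the eigenvalues of $\Sigma\widetilde\Sigma^{-1}$. The Gaussian integral $\mathbb E_G[(v/g_G)^\eta]$ is largest when $G$ is centered. Evaluating it gives

$$
-\frac1\eta\log\mathbb E_G[(v/g_G)^\eta]\ge\frac{(1-\eta)n-\log\det\Sigma}2+\frac1{2\eta}\sum_j\log\beta_j .
$$

On the other hand,

$$
F(\widetilde\Sigma)=\frac{(1-\eta)n-\log\det\Sigma}2+\frac12\sum_j\Big[\log\beta_j+\frac{1-\eta}\eta\Big(1-\frac1{\beta_j}\Big)\Big].
$$

As $1-1/\beta\le\log\beta$, it follows that $\mathbb E_G[(v/g_G)^\eta]\le e^{-\eta F(\widetilde\Sigma)}$. By Markov's inequality, a narrow $G$ has mass at most $e^{-\eta^2n}$ outside the set $\{g_G\ge e^{r+2\eta n}v\}$.

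Given at most $K$ narrow laws, let $\mathcal E$ be the union of these sets. For $p_i\ge0$, the inequality of [15, Lemma 1] states that $\Phi\big(\sum_i p_i(x_i^2-1)\le-2|p|\sqrt t\big)\le e^{-t}$. Since $\operatorname{tr}W^2\le n$, it gives $\Phi(v<e^{-\eta n})\le e^{-\eta^2n}$. Also $\Phi(g_G\ge e^{r+\eta n})\le e^{-\eta n}/K$. Hence

$$
\Phi(\mathcal E)\le2e^{-\eta^2n},\qquad G(\mathcal E^c)\le e^{-\eta^2n}\ \text{ for each of the narrow laws}. \tag{9}
$$

*Step 3: passing from $\Phi$ to $\Pi$.* Let $g$ be a mixture of at most $K$ Gaussians. We construct $\chi:\mathbb R^N\to[0,1]$ with $\mathbb E_\Pi\chi\to1$, such that each component $G$ satisfies either (7) or $\mathbb E_G\chi\le e^{-\eta^2n}$.

If $L\le n$, take $\chi=\mathbf 1_{\mathcal E^c}$. Then $\Pi(\mathcal E)\le CL\,\Phi(\mathcal E)\to0$ by (5) and (9).

If $L>n$, then $|a|=o(|b|)$ and $L\sim|b|$, by (3). Let $\hat b=b/|b|$. Obtain $x'$ from $x$ by replacing its coordinate along $\hat b$ with an independent standard Gaussian. This maps each component $G$ to a Gaussian law $G'$. Build $\mathcal E$ from those $G'$ that are narrow, and put $\chi(x)=\mathbb P(x'\notin\mathcal E\mid x)$.

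If $G'$ is narrow, then $\mathbb E_G\chi=G'(\mathcal E^c)\le e^{-\eta^2n}$. If not, $G'$ satisfies (7). The covariances of $G$ and $G'$ differ by a matrix of rank at most two. By eigenvalue interlacing, the left side of (7) changes by at most $2M^2=o(s^2)$. So $G$ satisfies (7) too.

It remains to check that $\mathbb E_\Pi\chi\to1$. For $y\perp\hat b$,

$$
T(y+t\hat b)=T(y)-t\big(|b|+\langle Ay,\hat b\rangle\big)-\tfrac12t^2\langle A\hat b,\hat b\rangle .
$$

When $y$ is standard Gaussian on $\hat b^\perp$, both $T(y)$ and $\langle Ay,\hat b\rangle$ have second moment at most $C|a|^2=o(|b|^2)$. Let $\delta\to0$ slowly enough. With probability tending to one, as $t$ crosses $[-\delta,\delta]$, the function $T$ falls at rate $(1+o(1))|b|$ from a value tending to infinity to a negative value. For such $y$, (5) gives

$$
\int q(y+t\hat b)\varphi(t)\,dt\ge(1-o(1))\frac{\varphi(0)}{\omega|b|}=1-o(1).
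$$

The left side is the density of $x'$ when $x\sim\Pi$. So the total variation distance between the law of $x'$ and $\Phi$ tends to zero. By (9), $\mathbb E_\Pi\chi\to1$.

*Step 4: a test function.* Let $f=\chi e^{-T}\mathbf 1_{T\ge0}$. By (5), $\mathbb E_\Pi f\to1/2$. Under a component satisfying (7), Lemma 1(a) applies to $T$ with $\nu\ge(1-o(1))\eta^2n$. It bounds the density of $T$ by $(1+o(1))/(\sqrt{2\pi}\,s)$, so

$$
\mathbb E_Gf^2\le\frac{1+o(1)}{2\sqrt{2\pi}\,s}.
$$

The other components satisfy the same bound, since $e^{-\eta^2n}=o(1/s)$. By the Cauchy–Schwarz inequality,

$$
R(g)\ge\frac{(\mathbb E_\Pi f)^2}{\int f^2g\,d\Phi}\ge(1-o(1))\sqrt{\pi/2}\,s .\qquad∎
$$

## 5. Proposed IS Scheme

### 5.1. Real Valued Case

We start from Gaussians with covariance $\Sigma_0$ and random centers. Around each center, $T$ is the sum of an affine function and a quadratic remainder of variance $s^2$. Multiplying by a Gaussian factor pins the affine part, so that only the remainder fluctuates. A small twist of the remainder then recenters $T$.

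**Proposition 2.** *If $s_K\to\infty$ and $2K\ge|b|^2$, then $R_K\le(1+o(1))\sqrt{\pi/2}\,s_K$.*

The condition $2K\ge|b|^2$ always holds for central forms. By (2), it holds for every form when $K\ge\log(1/P)$. Propositions 1 and 2 together give (1).

*Proof.* Fix a small $\varepsilon>0$. It suffices to prove the bound with the factor $1+O(\varepsilon)+o(1)$.

*Step 1: choice of the level.* There are two cases.

- **(A)** If $(1+\varepsilon)s_K^2\le|a|^2/2$, choose $w\le1$ with $s^2=(1+\varepsilon)s_K^2$. By (4), $\log K-r\ge\varepsilon s_K^2/(2w^2)\ge\varepsilon n/8$.
- **(B)** Otherwise, take $w=1$. Then $r=k=0$ and $n=2s^2=|a|^2$.

In both cases, $s_K^2\le s^2\le(1+\varepsilon)s_K^2$. Put $\sigma^2=L^2-s^2$. If $\sigma^2<\varepsilon L^2$, twisting already suffices by (6). We therefore assume that $\sigma^2\ge\varepsilon L^2$.

*Step 2: the components.* Write $x=m+y$, where $m=(I-\Sigma_0)^{1/2}\xi'$ and $y=\Sigma_0^{1/2}\xi''$ for independent standard Gaussian vectors $\xi'$ and $\xi''$. Then $T=\Lambda+Q$, with

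$$
Q=-\tfrac12\sum_id_i\big((\xi_i'')^2-1\big),\qquad
\Lambda=T(m)-\tfrac12\operatorname{tr}(A\Sigma_0)-\langle Am+b,y\rangle .
$$

These variables are centered and uncorrelated, with variances $s^2$ and $\sigma^2$. For fixed $m$, the function $\Lambda$ is affine in $x$. The density of $\mathcal N(m,\Sigma_0)$ at $x$ is $e^{\iota}$, where

$$
\iota=r+\tfrac12\sum_{a_i>w}\big(x_i^2-(\xi_i'')^2\big).
$$

Let $H=\lceil\log^2n\rceil$. For $|u|\le Hs$ and $t\in\{0,1,\dots,H\}$, define

$$
h_t(m,u;x)=e^{\iota}\,e^{-u(u+Q)/s^2}\,\varphi(\Lambda-t-u). \tag{10}
$$

Since $|u|d_i/s^2\le H\sqrt{2/n}\to0$, this is a positive multiple of a nondegenerate Gaussian density in $x$.

Let $J=\lceil2H^2s\,e^{r+H\sqrt k}\rceil$. Draw $m_1,\dots,m_J$ from the law of $m$, and $u_1,\dots,u_J$ uniformly from $[-Hs,Hs]$, all independently. Set

$$
\hat h_t=\frac{2Hs}J\sum_{j=1}^Jh_t(m_j,u_j;\cdot),\qquad
\hat h=\hat h_0+\varepsilon\sum_{t=0}^He^{-t}\hat h_t .
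$$

The proposal is

$$
g=(1-\varepsilon)\frac{\hat h}{\int\hat h\,d\Phi}+\varepsilon g_{\rm d}.
$$

The function $\hat h$ has at most $CH^3s\,e^{r+H\sqrt k}$ components. In case (A), this is $e^{r+o(n)}=o(K)$. In case (B), it is $o(s^2)=o(K)$, because $2K\ge|b|^2=\sigma^2\ge\varepsilon s^2$. In both cases $K\to\infty$, and $g_{\rm d}$ has $O(\log K)$ components. So $g$ eventually has at most $K$ components.

*Step 3: total mass.* Uniformly for $|u|\le Hs$,

$$
\mathbb Ee^{-uQ/s^2}=\exp\Big((1+o(1))\frac{u^2}{2s^2}\Big).
$$

Reweighting by $e^{-uQ/s^2}$ only multiplies the variances of the $\xi_i''$ by $1+o(1)$. It therefore leaves $\Lambda$ centered, with variance $(1+o(1))\sigma^2$ and quadratic coefficients $|\mu_j|\le4$. Apply Lemma 1(b) to the sum of $\Lambda$ and an independent standard Gaussian. This gives

$$
\mathbb E\int\hat h_t\,d\Phi\le\int_{\mathbb R} e^{-(1-o(1))u^2/(2s^2)}\big(\varphi_\sigma(t+u)+o(1/\sigma)\big)\,du\le(1+o(1))\frac sL,
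$$

uniformly in $t$. The last step uses $s^2+\sigma^2=L^2$ and $\sigma^2\ge\varepsilon L^2$. The expected mass of $\hat h$ is thus eventually at most $(1+2\varepsilon)s/L$. By Markov's inequality, with probability at least $\varepsilon/(1+3\varepsilon)$,

$$
\int\hat h\,d\Phi\le(1+3\varepsilon)\,s/L. \tag{11}
$$

*Step 4: coverage.* Extend $\Pi$ to $(\xi',\xi'')$ as in Lemma 2. This leaves the conditional law of $m$ given $x$ unchanged. The matrices of the centered quadratic forms $Q$ and $\iota-r$ have Frobenius norms $\sqrt2\,s$ and at most $2\sqrt k$. By Lemma 2, $Q/s$ is tight under $\Pi$, and the event

$$
\mathcal A=\{|Q|\le Hs/2,\ \iota\le r+H\sqrt k\}
$$

satisfies $\Pi(\mathcal A^c)\le Ce^{-cH}$.

Fix $x$. Decrease (10) by multiplying it by $\mathbf 1_{\mathcal A}$ and capping its middle factor at one. Then $\hat h_t(x)$ dominates an average of $J$ i.i.d. variables with values in $[0,J/H]$. By Bayes' formula and the substitution $z=u+Q$, their mean is

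$$
\rho_t(x)=\mathbb E\Big[\mathbf 1_{\mathcal A}\int_{|z-Q|\le Hs}\min\big(1,e^{-(z-Q)z/s^2}\big)\,\varphi(T-t-z)\,dz\ \Big|\ x\Big]\le1 .
$$

Chernoff's lower-tail bound gives

$$
\mathbb P\big(\hat h_t(x)<\rho_t(x)-\varepsilon\big)\le e^{-\varepsilon^2H/2}. \tag{12}
$$

We use two values of $t$. For $t=0$, the inner integral tends to one in $\Pi$-probability, because $T$ and $Q/s$ are tight and $s\to\infty$. Hence $\rho_0\to1$ in $\Pi$-probability.

For $t=\lfloor T\rfloor$, restrict the integral to $|z|\le1$ with $Qz\ge0$. This gives $\rho_t(x)\ge4c_0\,\Pi(\mathcal A\mid x)$, where $c_0=\varphi(2)/(4e)$. We take $\varepsilon<c_0$.

Let $\mathcal B$ be the set of $x$ with $T\ge0$ for which at least one of the following holds:

- $T>H$;
- $\Pi(\mathcal A\mid x)<1/2$;
- the event in (12) occurs for $t=0$ or for $t=\lfloor T\rfloor$.

By (5), the bound on $\Pi(\mathcal A^c)$ and (12), we have $\mathbb E\,\Pi(\mathcal B)\le Ce^{-c\varepsilon^2H}$. So $\Pi(\mathcal B)\le n^{-4}$ with probability tending to one. Fix a realization for which this bound and (11) both hold.

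*Step 5: the second moment.* By Lemma 3, (3) and the Cauchy–Schwarz inequality,

$$
\mathbb E_\Pi[q/g;\mathcal B]\le C\varepsilon^{-1}|a|^2n^{-2}\to0 .
$$

On $\{T\ge0\}\setminus\mathcal B$, we have both $\hat h\ge\varepsilon c_0e^{-T}$ and $\hat h\ge\rho_0-\varepsilon$. The first inequality makes $e^{-T}/\hat h$ bounded. The second, with (5), then gives

$$
\mathbb E_\Pi[e^{-T}/\hat h;\mathcal B^c]\le\frac1{2(1-\varepsilon)}+o(1).
$$

Using (11) and (5), we conclude that

$$
R(g)\le\frac{(1+3\varepsilon)s}{(1-\varepsilon)L\omega}\Big(\frac1{2(1-\varepsilon)}+o(1)\Big)+o(1)
=\big(1+O(\varepsilon)+o(1)\big)\sqrt{\pi/2}\,s_K.\qquad∎
$$

For central forms, the law also decides when the relative error is bounded.

**Proposition 3.** *For every central form, every threshold $0<\gamma_0<\mathbb ES_N$ and every $K\ge1$,*

$$
c\,(1+s_K)\le R_K\le C\,(1+s_K).
$$

*Proof.* By Propositions 1 and 2, there is an absolute constant $s_*\ge1$ such that $s_K\le R_K\le2s_K$ whenever $s_K\ge s_*$. Since $R_K\ge1$, it remains to bound $R_K$ when $s_K<s_*$.

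If $s_1\ge s_*$, let $K'<K$ be the largest integer with $s_{K'}\ge s_*$. By (4), $s_{K'}^2\le s_{K'+1}^2+2\log2$. Hence $R_K\le R_{K'}\le C$.

Otherwise, $L=s_1<s_*$. Under $\Phi$, the variable $T$ is centered and $\mathbb ET^4\le15L^4$. Hölder's inequality gives $\mathbb ET_+=\frac12\mathbb E|T|\ge cL$, so $\Phi(T>0)\ge c$. Chebyshev's inequality then gives $\Phi(0<T\le Cs_*)\ge c/2$ for a large enough $C$. Thus $\omega$ is bounded below by an absolute constant, and $R_K\le R(1)\le1/\omega$. ∎

### 5.2. Complex Valued Case

A Hermitian form in a circularly symmetric complex Gaussian vector is a real form whose eigenvalues come in equal pairs, so Propositions 1–3 apply. However, the components (10) need not be circular, unlike the complex proposal of [1]. Here a Gaussian law with any mean is *circular* if its real covariance matrix commutes with multiplication by $\mathrm i$. The change of variables from $Z$ to $x$ preserves this property. Let $R_K^\circ$ be the infimum of $R(g)$ over mixtures of at most $K$ circular laws.

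**Proposition 4.** *Consider Hermitian forms.*

*(a) If $\alpha=0$ and $s_K\to\infty$, then $R_K^\circ=(1+o(1))\sqrt{\pi/2}\,s_K$.*

*(b) If $|a|\to\infty$ and $|a|=o(|b|)$, then eventually $R_K^\circ\ge|b|/(13K)$ for all $K$.*

*Proof.* (a) The lower bound is Proposition 1. For the upper bound, we modify the proof of Proposition 2. The twisted law is circular and $g_{\rm d}=1$. In case (B), we have $\sigma=0$, so only case (A) needs attention.

Put $\Lambda'=\langle\mathrm iAm,y\rangle$, with the real inner product. Multiply (10) by $2n\,\varphi(\Lambda'-u')$, where $u'$ is an additional parameter drawn uniformly from $[-n,n]$. The matrices $A$ and $\Sigma_0$ commute with $\mathrm i$, and the quadratic part of $\Lambda^2+\Lambda'^2$ in $y$ is Hermitian. So the new components are circular.

The average of the new factor over $u'$ is at most one, so Step 3 remains valid. This average is $1-o(1)$ when $|\Lambda'|\le n/2$. Add that condition to $\mathcal A$. By Lemma 2 and (3), it fails with $\Pi$-probability at most $Ce^{-c\sqrt n}$. Steps 4 and 5 then hold with $J$ multiplied by $\lceil2n\rceil$ and $c_0$ halved. The number of components is still $e^{r+o(n)}$.

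(b) Let $\hat b=b/|b|$ and $\mathcal U=\{x:\langle Ax,\hat b\rangle\ge-|b|/2\}$. Then $\Pi(\mathcal U^c)\le CLe^{-|b|^2/8}\to0$. Within $\mathcal U$, the function $T$ decreases at rate at least $|b|/2$ along every line parallel to $\hat b$.

Let $G$ be circular with covariance $\Sigma$, and let $\tau$ be the least eigenvalue of $\Sigma$. The measure $\sqrt{g_G}\,\Phi$ is a multiple of a Gaussian law with covariance $2\Sigma(I+\Sigma)^{-1}$. Its mass is at most the product of $(2\sqrt{\tau_j}/(1+\tau_j))^{1/2}$ over the eigenvalues $\tau_j$ of $\Sigma$. By circularity, $\tau$ occurs at least twice, so the mass is at most $2\sqrt\tau/(1+\tau)$.

On each line, the conditional density of that Gaussian law is at most $\sqrt{(1+\tau)/(4\pi\tau)}$. The product of these two bounds is at most $\pi^{-1/2}$. Integrating $e^{-T/2}\mathbf 1_{T\ge0}$ along lines gives

$$
\int_{\mathcal U}\sqrt{g_G\,q}\,d\Phi\le\frac4{|b|\sqrt{\pi\omega}} .
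$$

For a mixture $g$ with weights $p_1,\dots,p_K$, this bound is multiplied by at most $\sum_j\sqrt{p_j}\le\sqrt K$. Hölder's inequality gives

$$
\Pi(\mathcal U)^3\le R(g)\Big(\int_{\mathcal U}\sqrt{gq}\,d\Phi\Big)^2\le R(g)\,\frac{16K}{\pi\omega|b|^2}.
$$

Finally, $\omega|b|\to1/\sqrt{2\pi}$ by (5), and $\pi/(16\sqrt{2\pi})>1/13$. ∎

## 6. Examples

### 6.1. Example 1: Vanishing Threshold

Fix the form and let $\gamma_0\to0$, as in [1]. Then $a_i\to1$, $b\to0$ and $s_K\to\sqrt{N/2}\,K^{-2/N}$. The lower and upper limits of $R_K$ are therefore both

$$
(1+o(1))\,\tfrac12\sqrt{\pi N}\,K^{-2/N}\qquad\text{as }\sqrt N\,K^{-2/N}\to\infty .
$$

The estimator of [1] draws $Z_i$ from $\mathcal N(-\alpha_i,\gamma_0/(N\lambda_i))$. On the shrinking ellipsoid, the original density is constant up to a factor $1+o(1)$. With $\nu=N/2$, polar coordinates show that its relative second moment tends to

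$$
\Gamma(\nu+1)\,\nu^{1-\nu}\int_0^1t^{\nu-1}e^{\nu t}\,dt .
$$

As $N\to\infty$, this is asymptotic to $\frac12\sqrt{\pi N}$. Hence, when $\gamma_0\to0$ and then $N\to\infty$, the estimator of [1] is asymptotically optimal among $K$-component Gaussian mixtures exactly when $\log K=o(N)$.

### 6.2. Example 2: Polynomially Decaying Spectrum

Let $\alpha=0$ and $\lambda_i=i^{-p}$, with $p>1$. Up to scale, $p=2$ gives the limit law of the Cramér–von Mises statistic. For fixed $\gamma_0$ and $K$, the quantities $\theta$, $P$ and $s_K$ converge as $N\to\infty$ to those of the infinite series. We take $\gamma_0$ small and then $N$ large enough. Constants in this example depend on $p$.

Put $j_0=(2\theta)^{1/p}$, so that $a_i=1/(1+(i/j_0)^p)$. Comparing sums with integrals gives $\mathcal I\asymp L^2\asymp j_0$. By (2) and (5), $\ell=\log(1/P)$ is also of order $j_0$.

Consider the level $w=a_j$, with $j\ge2j_0$. There $s^2\asymp ja_j^2\asymp j_0^{2p}j^{1-2p}$. Moreover $r\asymp j$, because $a_i/a_j\le(j/i)^p$ for $i\le j$ and $a_i/a_j\ge3/2$ for $i\le j/2$. At higher levels, $s^2\asymp j_0$ and $r=O(j_0)$. Proposition 3 yields

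$$
R_K\asymp1+\frac{\ell^{\,p}}{(\ell+\log K)^{p-1/2}} .
$$

If $K$ is at most a fixed power of $1/P$, then $R_K\asymp\sqrt{\log(1/P)}$. Such mixtures improve on twisting by at most a constant factor. The relative error can be kept bounded as $\gamma_0\to0$ if and only if

$$
\liminf_{\gamma_0\to0}\ \frac{\log K}{(\log(1/P))^{2p/(2p-1)}}>0 .
$$

For $p=2$, the exponent is $4/3$. A Gaussian mixture with bounded relative error then has more components than naive MC needs runs.

### 6.3. Example 3: Rician Fading with a Strong Line of Sight

Consider $N/2$ independent complex branches of equal power. Choose the threshold so that $a_i=1/2$, which gives $|a|^2=N/4$ and $|b|^2=|\alpha|^2/8$. Let $N\to\infty$ with $|\alpha|\ge N^2$.

By Lemma 3, $O(\log|\alpha|)$ unrestricted components give $R(g)\le CN$. By Proposition 4(b), a circular mixture needs at least $c|\alpha|/N\ge c\sqrt{|\alpha|}$ components to do as well. The gap in the number of components is exponential, although the channel itself is circular about its mean.

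## 7. Conclusion

The optimal second moment of Gaussian mixture IS for the left tail is given by reverse water-filling of the twisted spectrum. The formula is exact to first order when $s_K\to\infty$ and $2K\ge|b|^2$. For central forms, $1+s_K$ gives the order of $R_K$ at every threshold below the mean.

In its own regime, the estimator of [1] is therefore much better than its exponential bound suggests, and it cannot be improved to first order with subexponentially many components. For polynomially decaying spectra of unbounded rank, no Gaussian mixture of size polynomial in $1/P$ retains its bounded relative error. These lower bounds concern Gaussian mixtures only. The exact law for non-central forms with $2K<|b|^2$ is not determined here.
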